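# Event-triggered stabilization without a clock, and singularly perturbed systems with an unknown time scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered controllers that measure only part of the state usually either settle for practical stability or contain a clock, in the form of a waiting time, time stamps or a filter. We ask whether the clock is needed. A controller is called clock-free if it holds the input until the output has moved by a positive threshold, and selects the next input and threshold from the past samples without knowing when they were taken. Consider a linear time-invariant system that is not asymptotically stable. We prove that such a controller can drive it to the origin, uniformly over bounded sets of initial states, if and only if it is stabilizable and detectable and its transfer matrix does not vanish at $s=0$. Convergence can then be made exponential and Zeno-free, with a bound that is linear in the initial state and the initial threshold. We next consider linear singularly perturbed systems whose slow model is minimal with a nonzero static gain. One controller, independent of the perturbation parameter, ensures a uniform global exponential bound for all small values of that parameter. If the fast dynamics is stable, the controller uses only the slow model and a slow output. Unstable fast dynamics is also allowed, provided the fast model is minimal with a nonzero static gain and its output is measured. These bounds extend locally to nonlinear plants.

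**Keywords:** event-triggered control, output feedback, singular perturbation.

## 1 Introduction

The premise of event-triggered control is that the plant, rather than a timer, should decide when the loop is closed [3], [4]. For linear systems with a measured state this is achieved by the relative threshold of Tabuada [15]. The situation changes when part of the state is hidden from the triggering rule, because the measured signal may then vanish while the plant is still moving [6], [11]. Abdelrahim, Postoyan and Daafouz [1] pointed out that neglected fast dynamics is enough to cause this difficulty. They proposed two remedies: a dead-zone, which gives practical stability, and a waiting time, which gives asymptotic stability. They left unstable fast dynamics as an open direction.

The second remedy brings a clock back into the controller, and so do the general output feedback designs known to us. Waiting times are used in [2], an observer running in real time in [16], and the times of level crossings in [12]. The dependence is strongest when the fast dynamics has to be controlled. The networked design of [17], which covers this case for nonlinear plants, uses two clocks and a fast transmission interval proportional to the perturbation parameter $\epsilon$. That parameter is often poorly known.

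In this paper we determine when the clock can be removed altogether. The controller receives the successive values of the output and nothing else. It cannot integrate, differentiate or wait, and it therefore behaves identically however fast the plant runs. With a scalar output it cannot even estimate a velocity from two samples. Our results are the following.

* Every controllable and observable linear system whose transfer matrix does not vanish at $s=0$ admits a clock-free controller with an exponential input-to-state estimate. Without disturbances, the inter-transmission times have a positive lower bound (Theorem 1). The order, the relative degree, the other zeros and the number of outputs are arbitrary.
* The condition at $s=0$ cannot be dropped. Together with stabilizability and detectability, it characterizes the linear systems, not already asymptotically stable, that can be regulated without a clock (Theorem 2).
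* For linear two-time-scale plants whose slow model satisfies the hypotheses of Theorem 1, a single controller works for all small $\epsilon$, with uniform constants (Theorem 3). The fast model must either be stable, or satisfy the same hypotheses and have its output measured. The second case includes plants that no $\epsilon$-independent linear compensator stabilizes. For general nonlinear plants our result is local, unlike those of [1], [17].

The main idea is to steer the plant onto a short arc along which the output oscillates under a constant input. The heights of the oscillations, with a few further samples, determine the state. The plant can then be steered, by output levels alone, onto a copy of that arc of half the size.

Several ingredients have precedents. Extremal values of the output are used to control second-order systems in [5], and the identification step is a local analogue of the fact that critical values determine a real polynomial [10]. Enlarging and shrinking a scale variable is the zooming technique of [7], [13]. It is combined with event-triggering in [14], for a measured state and with a periodic test. The sum of a slow and a fast control is the composite structure of [8], and the jumps of the fast variable at transmissions were identified in [1]. To our knowledge, the characterization and the $\epsilon$-independent design are new.

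Section 2 collects preliminaries. Sections 3 and 4 give the problem and the assumptions, and Section 5 the main results. Section 6 treats uncertain minimum-phase systems. Proofs are deferred to the Appendix.

## 2 Preliminaries

The Euclidean norm and the induced matrix norm are written $|\cdot|$. We write $p\lesssim q$ if $p\le cq$ for a constant $c$ that depends only on the plant matrices and the fixed design data. Disturbances are piecewise continuous and right-continuous.

We use the following classical disconjugacy property, see [9].

**Lemma 1.** *Let $P$ be a monic real polynomial of degree $q\ge1$. There is $\tau>0$ such that any solution of $P(d/dt)\phi=0$ with $q$ distinct zeros in an interval of length at most $\tau$ vanishes identically.*

Indeed, Rolle's theorem gives $\max|\phi^{(j)}|\le\tau^{q-j}\max|\phi^{(q)}|$ on that interval for $j<q$. For small $\tau$ the equation then forces $\phi^{(q)}=0$, hence $\phi=0$.

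## 3 Problem statement

Consider first the system

$$\dot x=Ax+Bu+d_1,\qquad y=Cx+d_2,\tag{1}$$

with $x\in\mathbb R^n$, disturbance $d=(d_1,d_2)$ and transfer matrix $G(s)=C(sI-A)^{-1}B$. Transmissions occur at $t_0=0$ and

$$t_{k+1}=\inf\{t>t_k:\ |y(t)-y(t_k)|\ge\delta_k\},\qquad u(t)=u_k\ \text{ on }[t_k,t_{k+1}).\tag{2}$$

The controller is *clock-free* if the input $u_k$ and the threshold $\delta_k>0$ are functions of the list $(y(t_0),\dots,y(t_k))$ only.

A maximal solution is defined on an interval $[0,t_\infty)$ and has finitely many transmissions in each compact subinterval. It is *complete* if $t_\infty=\infty$, which excludes Zeno behaviour. A controller *regulates* (1) if, for $d=0$, all solutions are complete and $x(t)\to0$ uniformly over bounded sets of initial states. Our first objective is to decide when a clock-free controller can do so.

The second objective concerns the singularly perturbed system

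$$\begin{aligned}\dot x&=A_{11}x+A_{12}z+B_1u+\varphi_1(x,z,u),\\ \epsilon\dot z&=A_{21}x+A_{22}z+B_2u+\varphi_2(x,z,u),\end{aligned}\tag{3}$$

where $\epsilon>0$ is unknown, $A_{22}$ is invertible, and the unknown functions $\varphi_i$ are locally Lipschitz with

$$|\varphi_i(x,z,u)|\le\mu(|x|+|z|+|u|).\tag{4}$$

The linear case is $\mu=0$. The quasi-steady state of the linear part under an input $v$ is $h(x,v)=-A_{22}^{-1}(A_{21}x+B_2v)$. The slow model has the matrices

$$A_s=A_{11}-A_{12}A_{22}^{-1}A_{21},\qquad B_s=B_1-A_{12}A_{22}^{-1}B_2.$$

We apply $u=v+w$. The slow control $v$ is generated as in (2) from $y_s=C_sx$. The fast control $w$, if there is one, is generated on a second channel from

$$y_f=C_f\big(z-h(x,v)\big).$$

This signal can be formed without knowing $\epsilon$ when, for instance, $x$ and $C_fz$ are measured. The controller may use only the values of the samples and their order of arrival. We seek one such controller for all small $\epsilon$.

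## 4 Assumptions

We say that $G$ *vanishes at $s=0$* if $G(s)$ tends to the zero matrix as $s\to0$. A triple $(A,B,C)$ is *admissible* if it is controllable and observable and $G$ does not vanish at $s=0$. For a controllable and observable triple, the last condition means that $A$ is singular or $CA^{-1}B\ne0$. An infinite static gain is thus allowed, and no rank condition is involved.

We make two assumptions on system (3).

**Assumption 1.** The triple $(A_s,B_s,C_s)$ is admissible.

**Assumption 2.** One of the following holds.

* (S) The matrix $A_{22}$ is Hurwitz.
* (U) The signal $y_f$ is measured and $(A_{22},B_2,C_f)$ is admissible.

Case (S) corresponds to the setting of [1], except that the whole slow state need not be measured. Case (U) allows unstable fast dynamics.

## 5 Main results

We first exhibit an obstruction. We then construct the controller and state its properties for systems (1) and (3).

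### 5.1 A first observation

Let $(A,B,C)$ be controllable and observable, with $A$ not Hurwitz and $G(0)=0$. Then $A$ is invertible and $CA^{-1}B=0$. We claim that no clock-free controller regulates this system.

Suppose one does, and let $(u_0,\delta_0)$ be its response to the sample $y(0)=0$. The state $-A^{-1}Bu_0$ has zero output and is at rest under $u_0$, so it never causes a second transmission. It must therefore be the origin, and $Bu_0=0$.

By controllability, the range of $A^{-1}B$ is not contained in the stable subspace of $A$. Hence there is $p\in\ker C$ such that $e^{At}p$ does not tend to zero. The solution from $\theta p$ equals $\theta e^{At}p$ as long as its norm has not exceeded $\delta_0/(2|C|)$. If $e^{At}p$ is bounded, a small $\theta>0$ gives a solution that does not converge. Otherwise the solution reaches the norm $\delta_0/(2|C|)$ at a time that tends to infinity as $\theta\to0$, which contradicts uniformity. This proves the claim.

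For example, a harmonic oscillator with measured velocity is stabilized by $u=-y$, but cannot be regulated by any clock-free controller.

### 5.2 The controller

Let $(A,B,C)$ be admissible. Order the outputs so that the first row $C_1$ of $C$ is nonzero on $\ker A$ if $A$ is singular, and satisfies $C_1A^{-1}B\ne0$ otherwise. Put $\sigma=C_1x$, and let $y_1$ be the first component of $y$.

Let $D$ be the monic polynomial of least degree $\nu$ with $C_1D(A)=0$. Write $D(s)=a+sD_1(s)$ and set

$$\ell=C_1D_1(A),\qquad b=\ell B.$$

Then $\ell\ne0$ and $\ell A=-aC_1$. Moreover $b\ne0$. Indeed, if $A$ is singular then $a=0$, so $\ell A=0$ and controllability applies. Otherwise $\ell=-aC_1A^{-1}$ with $a\neq0$. Along solutions of (1),

$$\tfrac{d}{dt}(\ell x)=bu-a\sigma+\ell d_1.\tag{5}$$

When $u$ is constant and $d=0$, we also have

$$D(d/dt)\,\sigma=bu.\tag{6}$$

An *instruction* is a triple $(\bar u,\varsigma,\lambda)$ with $|b\bar u|\ge1$, $\varsigma\in\{-1,1\}$ and $\lambda\in\mathbb R$. It means: apply $\bar u$ until $\varsigma(y_1-\lambda)\ge0$. A *program* is a finite list of instructions. It can be run in two ways.

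* In an *ideal run*, $d=0$ and $y$ is monitored continuously.
* In a *sampled run*, samples are generated by (2) with a constant threshold $\delta$. An instruction starts at a sample and ends at the first later sample that meets its condition. Both samples count as samples of that instruction.

The *record* of a run lists, for each instruction, the largest and smallest observed values of $y_1$ and the final value of $y$. A program is *alternating* if it has a subsequence of $\nu+2$ instructions that satisfy, in turn, ($\varsigma=1$, $\lambda>1$) and ($\varsigma=-1$, $\lambda<-1$).

**Proposition 1.** *Let $(A,B,C)$ be admissible. There exist alternating programs $\Pi_0,\dots,\Pi_I$, open balls $U_0,\dots,U_I$ with $U_0=\{|x|<r\}$, a map $\Psi$ from records to $\{0,\dots,I\}$, and constants $H\ge2$ and $\bar\delta>0$ with the following properties. All inputs in these programs satisfy $|\bar u|\le H$. If $\delta\le\bar\delta$ and $\sup|d|\le\bar\delta$, then every sampled run of $\Pi_i$ that starts in $U_i$*

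1. *satisfies $|y|\le H-1$ and $|ay_1|\le|b\bar u|/2$ at each sample of each instruction;*
2. *terminates at a state $x$ with $2x\in U_j$, where $j$ is the value of $\Psi$ on its record.*

Fix $\delta,\eta\in(0,\min\{\bar\delta,1/2\}]$ such that

$$|a|(\delta+\eta)+|\ell|\eta\le1/4.\tag{7}$$

Let $\Gamma\ge2$ be a power of two, chosen large enough for (13) below.

The controller $\mathcal K(A,B,C)$ works in *rounds*, each with a mode $i$ and a scale $\rho>0$. Initially $(i,\rho)=(0,\rho_0)$, where $\rho_0>0$ is arbitrary. During a round, the controller runs $\Pi_i$ on the normalized samples $y/\rho$, applies $u=\rho\bar u$, and uses the threshold $\delta\rho$. At each sample of each instruction it first tests

$$|y|\le(H-1)\rho,\qquad |ay_1|\le|b\bar u|\rho/2,\qquad \rho\ge d_3.\tag{8}$$

Here $d_3(t)\ge0$ is an optional *floor*, which is zero except in Section 5.4. We regard it as a third component of $d$. A round can end in two ways.

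* If (8) fails, the round is *aborted* and $(i,\rho)$ is replaced by $(0,\Gamma\rho)$.
* If the program terminates, the round is *completed* and $(i,\rho)$ is replaced by $(\Psi(\text{record}),\rho/2)$.

The next round starts at once, from the same sample. Only finitely many aborts can occur at one sample, since (8) holds for large $\rho$. We write $\rho(t)$ for the scale after all updates at time $t$. None of these rules refers to time.

### 5.3 Global exponential stabilization

**Theorem 1.** *Let $(A,B,C)$ be admissible. There exist $c,\alpha,\tau^*>0$ such that every solution of (1) with the controller $\mathcal K(A,B,C)$ satisfies*

$$|x(t)|+\rho(t)\le ce^{-\alpha t}\big(|x(0)|+\rho_0\big)+c\sup_{0\le s\le t}e^{-\alpha(t-s)}|d(s)|\tag{9}$$

*for all $t\in[0,t_\infty)$. If $d=0$, all solutions are complete and*

$$t_{k+1}-t_k\ge\frac{\tau^*}{1+e^{-t_k}|x(0)|/\rho_0}.\tag{10}$$

No bound on the initial state needs to be known. The right-hand side of (10) tends to a constant that is independent of the initial condition. Combining Theorem 1 with Section 5.1 gives the characterization.

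**Theorem 2.** *Consider system (1) with $d=0$ and $A$ not Hurwitz. The following are equivalent.*

1. *Some clock-free controller regulates the system.*
2. *The pair $(A,B)$ is stabilizable, $(A,C)$ is detectable, and $G$ does not vanish at $s=0$.*
3. *There exist $c,\alpha>0$ such that, for every $\rho_0>0$, some clock-free controller makes all solutions complete and ensures $|x(t)|+|u(t)|\le ce^{-\alpha t}(|x(0)|+\rho_0)$.*

**Remark 1.** The controller excites the plant even when $x(0)=0$, so the exponential stability is that of the pair $(x,\rho)$. The term $\rho_0$ can be made arbitrarily small, but in general it cannot be removed. Suppose $e^{At}p$ is unbounded for some $p\in\ker C$, as for a double integrator with measured position. If $x=0$ is to be an equilibrium then $Bu_0=0$, and the argument of Section 5.1 shows that it is not Lyapunov stable.

### 5.4 Two time scales

For system (3), let $v$ be produced by $\mathcal K(A_s,B_s,C_s)$ with zero floor, and call its scale $\rho_s$. In case (S), set $w=0$ and $\rho_f=0$. In case (U), let $w$ be produced by $\mathcal K(A_{22},B_2,C_f)$ with scale $\rho_f$ and floor $\kappa\rho_s$, where $\kappa>0$ is a constant. Both controllers start with the scale $\rho_0$, and the slow one is updated first at a common instant. Put

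$$X=|x|+|z|+\rho_s+\rho_f,\qquad X_0=|x(0)|+|z(0)|+\rho_0,\qquad R=X_0/\rho_0.$$

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. There exist $\kappa,c,\alpha,\epsilon^*>0$ such that the following hold whenever $\epsilon+\mu\le\epsilon^*$.*

* *(a) Every solution satisfies $X(t)\le ce^{-\alpha t}X_0$ on $[0,t_\infty)$.*
* *(b) If $\mu=0$, every solution is complete.*
* *(c) If $(\epsilon+\mu)R\le\epsilon^*$, the solution is complete and slow transmissions are at least $1/(cR)$ apart. In case (U), consecutive fast transmissions $t<t'$ with no slow transmission in $(t,t']$ satisfy $t'-t\ge\epsilon/(cR)$.*

For linear plants, (a) and (b) give global exponential convergence without Zeno behaviour, with neither a dead-zone nor a waiting time. The bounds in (c) then hold on a ball of initial states whose radius is of order $\rho_0/\epsilon$.

**Remark 2.** Let $\dot x=f(x,z,u)$, $\epsilon\dot z=g(x,z,u)$ be continuously differentiable, with an equilibrium at the origin whose linearization satisfies our assumptions. Given $R_0>1$, condition (4) holds with $\mu=\epsilon^*/(2R_0)$ on a ball around the origin. Extend $\varphi_i$ outside the ball by radial retraction. By (a), solutions with $R\le R_0$ and small $\rho_0$ stay in the ball. Hence (a) and (c) hold for these solutions of the original plant, for all $\epsilon\le\epsilon^*/(2R_0)$.

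**Example.** Consider

$$\dot x=x+z_1,\qquad\epsilon\dot z_1=z_1+z_2,\qquad\epsilon\dot z_2=z_2+u,$$

with $x$ and $z_1$ measured. The slow and fast transfer functions are $1/(s-1)$ and $1/(s-1)^2$, and $y_f=z_1-v$, so Theorem 3 applies.

With any finite-dimensional linear time-invariant compensator independent of $\epsilon$, the closed-loop matrix has trace $2/\epsilon+O(1)$. The loop is therefore unstable for small $\epsilon$. If instead a fixed waiting time $T^*$ follows the first sample, two initial states that differ only in $z_2$ receive the same input up to $T^*$. Their difference grows by at least $e^{T^*/\epsilon}$, so no bound uniform in $\epsilon$ can hold.

## 6 The case of minimum-phase systems

Multiplying the input of a chain of integrators by a positive gain only rescales time, which a clock-free controller does not notice. This yields an infinite upward gain margin for every relative degree. Let $\mathcal K_q$ be the controller of Section 5.2 for the chain with transfer function $1/s^q$, and call its output $w$.

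**Proposition 2.** *Consider a controllable and observable single-input single-output linear plant with relative degree $q\ge1$, positive high-frequency gain, and all zeros in the open left half-plane. There is $k^*$ such that, for every $k\ge k^*$, all solutions with $u=kw$ are complete and converge exponentially to zero.*

The controller $\mathcal K_q$ depends on the plant only through $q$, and the gain $k$ is not adapted. For $q\ge3$, the root locus asymptotes show that no nonzero proper linear compensator has this property.

## 7 Conclusion

We have characterized the linear systems that can be regulated by event-triggered output feedback with no access to time. The only obstruction beyond stabilizability and detectability is a transfer matrix that vanishes at the origin. Since the resulting controllers ignore the speed of the plant, they can be combined to handle unstable fast dynamics with an unknown perturbation parameter.

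These are existence results. The programs are selected by compactness, and we make no claim that they use few transmissions or have small transients. Economical designs and non-local results for nonlinear plants remain open.

## Appendix

### Proof of Proposition 1

Call an ideal run *regular* if each instruction starts with $\varsigma(\sigma-\lambda)<0$, ends in finite time with $\varsigma\dot\sigma>0$, and satisfies $|a\sigma|<|b\bar u|/2$ on its closed time interval. Derivatives at right endpoints are taken from the left. Fix $u^\circ$ with $bu^\circ=1$. We need four lemmas.

**Lemma 2.** *Suppose the ideal run of a program from $p$ is regular. Then the ideal runs from nearby states are regular. As $(x(0),\delta,\sup|d|)\to(p,0,0)$, the ideal and sampled runs from $x(0)$ terminate, and their switching times, trajectories and records converge to those of the ideal run from $p$.*

*Proof.* By induction it suffices to treat one instruction. Let $s$ be its ideal duration. Solutions under the constant input $\bar u$ converge uniformly on $[0,s+1]$, and the latest sample differs from $Cx(t)$ by at most $\delta+\sup|d|$.

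For small $\theta>0$, the function $\varsigma(\sigma-\lambda)$ along the limiting solution is negative on $[0,s-\theta]$ and positive at $s+\theta$. The same is eventually true of the perturbed solution and of its latest sample. The instruction therefore ends in $(s-\theta,s+\theta]$. Since $\theta$ is arbitrary, the convergence follows. The inequalities that define regularity are strict, so they persist. □

**Lemma 3.** *Consider a solution with $d=0$ made of finitely many pieces with constant input. Suppose that $|bu|\ge1$ and $|a\sigma|<|bu|/2$ on each closed piece, and that $\dot\sigma\ne0$ at its right end. Then the solution is a regular ideal run of a program, in which the end of each piece is the end of an instruction. Each local extremum of $\sigma$ interior to a piece is interior to an instruction, and is the unique maximum or minimum point of $\sigma$ on it.*

*Proof.* Consider one piece $[s_0,\theta_{j+1}]$. There $\sigma$ is analytic, and it is not constant by (6). Let $s_1<\dots<s_j$ be its interior local extrema.

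For $i=j,j-1,\dots,1$, choose $\theta_i\in(s_{i-1},s_i)$ with $\dot\sigma(\theta_i)\ne0$, so close to $s_i$ that $\sigma(\theta_i)$ lies strictly between $\sigma(s_i)$ and $\sigma(\theta_{i+1})$. Put $\theta_0=s_0$. Then $\sigma\ne\sigma(\theta_{i+1})$ on $[\theta_i,\theta_{i+1})$ for each $i\ge0$. This interval is therefore produced by an instruction with level $\sigma(\theta_{i+1})$. For $i\ge1$, its only interior local extremum is $s_i$. □

**Lemma 4.** *For every state $p$ and every nonempty open set $O$, there is an alternating program whose ideal run from $p$ is regular and ends in $O$.*

*Proof.* By controllability, some piecewise constant input $\hat u$ steers $p$ into $O$ in unit time. Let $\hat\sigma$ be the corresponding output. Add to $\hat u$ a symmetric square wave with values $\pm Ku^\circ$, where

$$K>\sup|b\hat u|+1+2|a|\big(\sup|\hat\sigma|+1\big).$$

As the frequency tends to infinity, the solution converges uniformly to the original one. For a large frequency it thus ends in $O$ and satisfies $|bu|>1$ and $|a\sigma|<|bu|/2$.

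These properties survive small changes in the lengths of the pieces. On each piece the zeros of $\dot\sigma$ are isolated. Adjusting the lengths one after another, we obtain $\dot\sigma\ne0$ at every right end, and Lemma 3 gives a program.

To make it alternating, concatenate $\nu+4$ such programs. Let the first $\nu+3$ end alternately in $\{\sigma<-1\}$ and $\{\sigma>1\}$, and the last in $O$. On a passage from $\{\sigma<-1\}$ to $\{\sigma>1\}$, the first instruction with $\lambda>1$ has $\varsigma=1$. The reverse passage is symmetric. □

**Lemma 5.** *There are a program $\Pi$ and a closed ball $N$ of positive radius such that all ideal runs of $\Pi$ from $N$ are regular, and any two of them with the same record have the same final state.*

*Proof.* Let $\tau$ be given by Lemma 1 for both $D$ and the characteristic polynomial of $A$. Put

$$P(s)=(s-1)(s-2)\cdots(s-\nu)/\nu!.$$

For $\gamma>0$, let $\sigma_\gamma$ solve $D(d/dt)\sigma=1$ with $\sigma_\gamma^{(j)}(0)=\gamma^{\nu-j}P^{(j)}(0)$ for $j<\nu$. The function $\gamma^{-\nu}\sigma_\gamma(\gamma s)$ has the initial data of $P$ and solves an equation that tends to $\phi^{(\nu)}=1$. It therefore tends to $P$ in $C^2([0,\nu+1])$ as $\gamma\to0$.

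Put $T^\circ=(\nu+1)\gamma$ and fix $\gamma$ so small that

* $T^\circ<\tau/2$, and $|a\sigma_\gamma|<1/2$ on $[0,T^\circ]$;
* $\sigma_\gamma$ has exactly $\nu-1$ critical points $s_1,\dots,s_{\nu-1}$ in $[0,T^\circ]$, all nondegenerate and in $(0,\nu\gamma)$;
* $\dot\sigma_\gamma>0$ on $[\nu\gamma,T^\circ]$.

The rows $C_1,C_1A,\dots,C_1A^{\nu-1}$ are independent. By (6), $\sigma_\gamma$ is thus generated by the input $u^\circ$ from some state $p^\circ$. Cut $[0,T^\circ]$ into $n$ pieces whose right ends lie in $[\nu\gamma,T^\circ]$, and let $\Pi$ be the program given by Lemma 3.

The solutions of $D(d/dt)\sigma=1$ form an affine space of dimension $\nu$. Near $\sigma_\gamma$ their critical points $s_j(\sigma)$ depend smoothly on $\sigma$, and so does

$$\Phi(\sigma)=\big(\sigma(s_1(\sigma)),\dots,\sigma(s_{\nu-1}(\sigma)),\sigma(T^\circ)\big).$$

Since $\dot\sigma_\gamma(s_j)=0$, the derivative of $\Phi$ at $\sigma_\gamma$ is

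$$\phi\mapsto\big(\phi(s_1),\dots,\phi(s_{\nu-1}),\phi(T^\circ)\big),\qquad D(d/dt)\phi=0.$$

It is injective by Lemma 1. Hence $\Phi$ is injective near $\sigma_\gamma$.

For $p$ near $p^\circ$, shift time so that the ideal run from $p$ ends at $T^\circ$, and extend it to all times with the input $u^\circ$. Call the result $x_p$ and put $\sigma_p=C_1x_p$. By Lemma 2, $x_p$ depends continuously on $p$.

By the last assertion of Lemma 3, the relevant extremum of $\sigma_p$ over the instruction containing $s_j$ is attained near $s_j$, hence at $s_j(\sigma_p)$. So the record determines $\Phi(\sigma_p)$. If $p$ and $p'$ lie in a small enough ball $N$ around $p^\circ$ and give the same record, then $\sigma_p=\sigma_{p'}$.

This function is strictly increasing near $[\nu\gamma,T^\circ]$. The $n$ pieces end at prescribed levels, so they end at the same $n$ times in both runs. The record contains $y$ at these times. Each component of $C(x_p-x_{p'})$ therefore has $n$ zeros in an interval of length at most $\tau$. It is annihilated by the characteristic polynomial of $A$, so it vanishes by Lemma 1. Observability gives $x_p=x_{p'}$. □

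We now prove the proposition. Let $Q$ be the compact set of final states of the ideal runs of $\Pi$ from $N$. For each $p\in\{0\}\cup2Q$, Lemma 4 gives an alternating program leading from $p$ to the interior of $N$. By Lemma 2 there is $r_p>0$ such that its sampled runs with $|x(0)-p|<r_p$ and $\delta,\sup|d|\le r_p$ end in $N$, have uniformly bounded samples, and satisfy $|ay_1|\le|b\bar u|/2$.

Choose $p_0=0,p_1,\dots,p_I$ so that the open balls with centres $p_i$ and radii $r_{p_i}/2$ cover $\{0\}\cup2Q$. Let $U_i$ be the open ball with centre $p_i$ and radius $r_{p_i}$. Let $\Pi_i$ be the program of $p_i$ followed by $\Pi$.

By Lemma 2 and compactness, the sampled runs of $\Pi$ converge to the ideal ones uniformly over $N$ as $\delta,\sup|d|\to0$. Property 1 and the input bound therefore hold for a large $H$ and a small $\bar\delta$.

To define $\Psi$, select an ideal run of $\Pi$ from $N$ whose record is nearest to the part of the observed record that belongs to $\Pi$. Let $\hat x$ be its final state, and return an index $j$ with $|2\hat x-p_j|<r_{p_j}/2$. By Lemma 5 and compactness, ideal runs from $N$ with close records have uniformly close final states. After reducing $\bar\delta$, the true final state $x$ thus satisfies $|x-\hat x|<\min_i r_{p_i}/4$. This gives property 2. □

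### Proof of Theorem 1

By (2) and (8), at all times

$$|u(t)|\le H\rho(t),\qquad|y(t)|\le H\rho(t).\tag{11}$$

Choose $L$ so that the eigenvalues of $A-LC$ have real parts less than $-2$, and write $\dot x=(A-LC)x+Bu+L(y-d_2)+d_1$. With (11), this gives for $s<t$

$$|x(t)|\le c_0e^{-(t-s)}|x(s)|+c_0\sup_{s\le\theta<t}e^{-(t-\theta)}\big(\rho(\theta)+|d(\theta)|\big),\tag{12}$$

where $c_0\ge1$ does not depend on $\Gamma$.

We also use a standard consequence of the invertibility of the observability Gramian. For each $\theta>0$ there is $M_\theta\ge1$ such that, if $|u|,|y|,|d|\le H$ almost everywhere on an interval of length at least $\theta$, then $|x|\le M_\theta$ on that interval.

**Step 1: single rounds.** A round with scale $\rho$ is *quiet* if $|d|\le\eta\rho$ on its closed time interval. It is *locked* if it starts in a mode $i$ with $x/\rho\in U_i$. There are constants $T,\tau_0>0$ and $M\ge1$, independent of $\Gamma$, with the following properties.

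* (P1) A subinterval of a round on which $|d|\le\eta\rho$ has length at most $T$.
* (P2) A completed quiet round lasts at least $\tau_0$, and $|x|\le M\rho$ throughout it.
* (P3) A locked quiet round is completed, and the next round is locked.

By scaling, we may take $\rho=1$ to prove them.

For (P1), consider such a subinterval inside one instruction. By (2) and (8), $|a\sigma|\le|b\bar u|/2+|a|(\delta+\eta)$ there. By (5) and (7), $\ell x$ is then monotone with speed at least $1/4$. If the subinterval has length at least one, then $|x|\le M_1$ on it, so its length is at most $8|\ell|M_1$. The number of instructions in a round is bounded, which proves (P1).

For (P2), take $\tau_0\le\tau$ so small that inputs $|u|\le H$ and $|d_1|\le1$ contribute less than $1/2$ to $\sigma$ over a time $\tau_0$. A completed round has $\nu+2$ samples at which $y_1$ is alternately above $1$ and below $-1$. Suppose it is quiet and shorter than $\tau_0$. Since $\eta\le1/2$, the free response of $\sigma$ from the initial state of the round has the same alternating signs. This response solves $D(d/dt)\phi=0$, which contradicts Lemma 1. So (P2) holds with $M=M_{\tau_0}$.

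Property (P3) follows from Proposition 1, because $d_3\le\eta\rho\le\rho$ in a quiet round.

We now fix $\Gamma$ and $\alpha$ so that

$$\Gamma r>c_0(2M+2),\qquad\alpha=\min\{1,(\ln2)/T\}.\tag{13}$$

If a round is aborted with $|x|\le c_0(2M+2)\rho$, the next round is then locked.

**Step 2: strings of quiet rounds.** Consider consecutive quiet rounds, the first of which starts at time $s$ with scale $\bar\rho$ and any mode. We claim that, at each time $t$ of any of these rounds, with scale $\rho$,

$$|x(t)|+\rho\lesssim e^{-\alpha(t-s)}\big(|x(s)|+\bar\rho\big),\tag{14}$$

$$|x(t)|\lesssim\big(1+e^{-(t-s)}|x(s)|/\bar\rho\big)\rho.\tag{15}$$

Consider first the rounds up to and including the first completed one. Their scales increase, so (12) gives

$$|x(t)|\le c_0e^{-(t-s)}|x(s)|+2c_0\rho.\tag{16}$$

This implies (15). Suppose one of these rounds is aborted at a time $t'$ with scale $\rho'\ge e^{-(t'-s)}|x(s)|$. Then $|x(t')|\le3c_0\rho'$, so the next round is locked. If it belongs to the string, it is completed.

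Hence, for any of these rounds other than the first two, the round two places earlier ended at a time $t'$ with scale $\rho'<e^{-(t'-s)}|x(s)|$. Here $\rho=\Gamma^2\rho'$, and $t\le t'+2T$ by (P1). In the first two rounds, $\rho\le\Gamma\bar\rho$ and $t\le s+2T$. In all cases

$$\rho\le\Gamma^2e^{2T}e^{-(t-s)}\big(|x(s)|+\bar\rho\big).$$

With (16), this proves (14) up to the end of the first completed round.

A round that follows a completed one starts with $|x|\le2M\rho$ by (P2). By (12), it satisfies $|x|\le c_0(2M+2)\rho$ throughout. If it is aborted, all later rounds of the string are locked and completed, and they satisfy $|x|\le M\rho$. Thus, after the first completion, $|x|\lesssim\rho$ and at most one abort occurs. Every other round halves the scale, and each round lasts at most $T$. This proves (14) and (15) for the remaining rounds.

**Step 3: arbitrary disturbances.** Fix $\bar t<t_\infty$ and put $E(t)=E_0e^{-\alpha t}$, where

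$$E_0=\max\Big\{|x(0)|+\rho_0,\ \eta^{-1}\sup_{s\le\bar t}e^{\alpha s}|d(s)|\Big\}.$$

By causality we may replace $d(t)$ by $e^{-\alpha(t-\bar t)}d(\bar t)$ for $t>\bar t$. Then $|d|\le\eta E$ at all times.

Call a round *high* if its scale is at least the value of $E$ at its start, and *low* otherwise. High rounds are quiet. By (P1), a low round ends at most $T$ after $E$ has fallen to its scale. Hence $\rho\le e^{\alpha T}E(t)\le2E(t)$ throughout a low round.

Consider a maximal string of low rounds, starting at time $s$. Either it contains the very first round, or it follows a high round. In the second case that round was completed, since an abort would have produced another high round. In both cases $|x(s)|\le2ME(s)$, by the choice of $E_0$ or by (P2). By (12),

$$|x(t)|\le c_0(2M+3)E(t)$$

throughout the string.

A maximal string of high rounds either contains the very first round or follows a low round. It therefore starts with $|x|+\rho\le(c_0(2M+3)+2\Gamma)E$. By (14), $|x|+\rho\lesssim E$ throughout it.

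The constants do not depend on the number of earlier strings. Hence $|x(\bar t)|+\rho(\bar t)\lesssim E(\bar t)$, which is (9).

Finally, if $d=0$ all rounds are quiet. By (11) and (15), $|\dot y|\lesssim(1+e^{-t_k}|x(0)|/\rho_0)\rho(t_k)$ on $[t_k,t_{k+1})$. The next transmission requires $y$ to move by $\delta\rho(t_k)$. This gives (10) and completeness. □

### Proof of Theorem 2

The following lemma excludes Zeno behaviour on any linear plant, whether or not the controllers were designed for it. It is also used for Theorem 3 and Proposition 2.

**Lemma 6.** *Let an undisturbed finite-dimensional linear time-invariant plant with state $\xi$ be driven by one or two controllers of Section 5.2, with arbitrary floors and outputs $u^1,u^2$. Suppose that they read $y^1=L_1\xi$ and $y^2=L_2\xi+L_3u^1$, respectively. Then transmissions cannot accumulate at a finite time up to which $\xi$ and the scales are bounded.*

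*Proof.* Suppose they accumulate at $t^*$. Since $\dot\xi$ is bounded, $\xi$ has a limit $\xi^*$ at $t^*$. A controller that transmits finitely often has a constant output near $t^*$. We append that constant to the state and discard the controller, renumbering if necessary. So we may assume that each controller transmits infinitely often.

For the first controller, $\delta\rho(t_k)\le|y^1(t_{k+1})-y^1(t_k)|\to0$. By (11), $u^1$ and $y^1$ tend to zero. Then $y^2$ has a limit, and the same conclusions hold for the second controller.

At most one round is completed at each sample. Hence, for controller $j$ and $t\in[t_k,t_{k+1})$,

$$\rho(t)\le2\rho(t_{k+1})\le\frac4\delta\sup_{[t,t^*)}|y^j|.\tag{17}$$

Let $Y$ stack the signals $L_j\xi$ of the remaining controllers, and put $\bar Y(t)=\sup_{[t,t^*)}|Y|$. By (11) and (17), all scales and inputs are $O(\bar Y(t))$. In particular $\bar Y(t)>0$. Variation of constants backwards from $t^*$ gives

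$$Y(t)=Y^0(t)+O\big((t^*-t)\bar Y(t)\big),$$

where $Y^0$ is the free response through $\xi^*$, an analytic function.

If $Y^0$ were identically zero, we would get $\bar Y(t)=0$ near $t^*$. So $Y^0(t)=p\,(t^*-t)^q+O((t^*-t)^{q+1})$ for some vector $p\ne0$ and integer $q\geq1$. It follows that $\bar Y(t)=O((t^*-t)^q)$, and that $Y$ has the same expansion as $Y^0$.

Let $j$ be the first index for which the block $p_j$ of $p$ is nonzero. If $j=2$, then (17) gives $u^1=O((t^*-t)^{q+1})$. In either case

$$y^j(t)=p_j(t^*-t)^q+O\big((t^*-t)^{q+1}\big).$$

The scale of controller $j$ tends to zero, so it completes rounds that start at times $s$ arbitrarily close to $t^*$. By (8), the scale $\rho$ of such a round is at least $|y^j(s)|/H$, hence at least a fixed multiple of $(t^*-s)^q$. Since its program is alternating, the first component of $y^j$ both falls and rises by more than $2\rho$ during the round. But on $[s,t^*)$ this component is within $O((t^*-s)^{q+1})$ of a monotone function. This is a contradiction. □

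Statement 3 of Theorem 2 clearly implies statement 1.

Assume statement 1. The uncontrollable modes must decay, so $(A,B)$ is stabilizable. Two initial states whose difference is unobservable receive the same input, so $(A,C)$ is detectable. Restrict the initial states to the controllable subspace and factor out its unobservable part. The same controller regulates the resulting minimal realization, whose state matrix is still not Hurwitz. By Section 5.1, $G$ does not vanish at $s=0$. This is statement 2.

Assume statement 2. The minimal part of the Kalman decomposition is admissible, and we apply its controller $\mathcal K$. The uncontrollable states decay exponentially and enter this part as a disturbance $d$. By (9), the minimal state and the scale satisfy the required exponential bound, and so does $u$ by (11). The controllable unobservable states obey a Hurwitz system driven by these signals, so they satisfy it too, possibly with a smaller rate. Lemma 6 gives completeness. This is statement 3. □

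### Proof of Theorem 3

Let $\epsilon,\mu,\kappa\le1$. The constants implied by $\lesssim$ do not depend on these three numbers or on the initial data.

Let $\alpha\le1$ be a rate for which (9) holds for each controller in use. In case (S), also take $\alpha$ so small that $A_{22}+\alpha I$ is Hurwitz. The symbols $t_k,\delta,\eta,H,\tau_0$ refer to the slow controller. Put $\Lambda=\max\{1,(\ln2)/\tau_0\}$ and assume $\epsilon\le\alpha/(4\Lambda)$.

Work on an interval $[0,t')$ with $t'<t_\infty$. Call a positive function $m$ a *weight* if

$$m(s)\le2e^{\Lambda(t-s)}m(t)\qquad(0\le s\le t<t'),\tag{18}$$

and put $\|\phi\|=\sup_{t<t'}|\phi(t)|/m(t)$. Note that $\|X\|$ is finite and that $|\dot x|\lesssim X$. Steps 1 to 3 hold for any weight.

**Step 1: jumps of the slow control.** For $k\ge1$, let $\Delta_k=v(t_k)-v(t_{k-1})$. By (8), a slow round with scale $\rho$ can be aborted only if $\rho\lesssim|y_s|$. Since $y_s$ is continuous, $|y_s(t_k)|\le H\rho_s(t_{k-1})$. Hence $\rho_s(t_k)\lesssim\rho_s(t_{k-1})$, and similarly $\rho_0\le\rho_s(0)\lesssim X_0$. Therefore

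$$|\Delta_k|\lesssim\rho_s(t_{k-1})=\delta^{-1}|y_s(t_k)-y_s(t_{k-1})|\lesssim\int_{t_{k-1}}^{t_k}X.$$

Use the first of these bounds for the first transmission in $(s,t]$, and the last for the others. This gives

$$\sum_{s<t_k\le t}|\Delta_k|\lesssim\rho_s(s)+\int_s^tX.\tag{19}$$

For $\gamma\ge2\Lambda$, put $J_\gamma(t)=\sum_{0<t_k\le t}e^{-\gamma(t-t_k)}|\Delta_k|$. Cut $(0,t]$ backwards into intervals of length $1/\gamma$, the last possibly shorter, numbered $j=0,1,\dots$. On the $j$th interval the exponential factor is at most $e^{-j}$, and $m\le2e^{(j+1)/2}m(t)$. Summing (19) yields

$$\|J_\gamma\|\lesssim\|\rho_s\|+\|X\|/\gamma.\tag{20}$$

**Step 2: the fast loop.** The variable $\zeta=z-h(x,v)$ jumps by $A_{22}^{-1}B_2\Delta_k$ at $t_k$. Define

$$\chi(t)=\sum_{0<t_k\le t}e^{-(t-t_k)/\epsilon}A_{22}^{-1}B_2\Delta_k,\qquad\bar\zeta=\zeta-\chi.$$

Then $\bar\zeta$ is continuous and

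$$\epsilon\dot{\bar\zeta}=A_{22}\bar\zeta+B_2w+\big[(A_{22}+I)\chi+\varphi_2+\epsilon A_{22}^{-1}A_{21}\dot x\big].$$

In case (U) we also have $y_f=C_f\bar\zeta+C_f\chi$. In the time $t/\epsilon$ this is system (1), and its disturbance, including the floor, satisfies

$$|d|\lesssim|\chi|+(\epsilon+\mu)X+\kappa\rho_s.$$

The fast controller is unaffected by the change of time, so (9) applies in case (U). In case (S) the same estimate holds because $A_{22}+\alpha I$ is Hurwitz. For $s\le t$ we have $e^{-\alpha(t-s)/\epsilon}|\chi(s)|\lesssim J_{\alpha/\epsilon}(t)$ and $e^{-\alpha(t-s)/\epsilon}m(s)\le2m(t)$. Hence

$$|\zeta(t)|+\rho_f(t)\lesssim e^{-\alpha t/\epsilon}X_0+J_{\alpha/\epsilon}(t)+\big((\epsilon+\mu)\|X\|+\kappa\|\rho_s\|\big)m(t).\tag{21}$$

**Step 3: the slow loop.** We have $\dot x=A_sx+B_sv+p$, where $p=A_{12}\zeta+B_1w+\varphi_1$. This term is not small just after a transmission, but its filtered version is. Let

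$$\dot\omega=-2\Lambda\omega+p,\qquad\omega(0)=0.$$

Then $x-\omega$ solves (1) for the slow triple, with input $v$, output $y_s$, and disturbances $d_1=(A_s+2\Lambda I)\omega$ and $d_2=C_s\omega$. Thus $|d|\le c_1|\omega|$ for a constant $c_1$.

Since $\alpha/\epsilon\ge4\Lambda$,

$$\int_s^te^{-2\Lambda(t-\theta)}e^{-\alpha(\theta-s)/\epsilon}\,d\theta\le\frac{2\epsilon}{\alpha}e^{-2\Lambda(t-s)}.$$

Filtering the first two terms of (21) therefore gives at most a constant times $\epsilon\big(e^{-2\Lambda t}X_0+J_{2\Lambda}(t)\big)$. By (18), filtering $m$ gives at most $2m$, and $e^{-\Lambda t}\le2m(t)/m(0)$. Using $|p|\lesssim|\zeta|+\rho_f+\mu X$ and (20), we obtain

$$\|\omega\|\lesssim\epsilon X_0/m(0)+(\epsilon+\mu)\|X\|+\kappa\|\rho_s\|.\tag{22}$$

Moreover, $X\lesssim|x-\omega|+|\omega|+\rho_s+|\zeta|+\rho_f$. Insert (20), (21) and (22). For small $\epsilon+\mu$, the term $(\epsilon+\mu)\|X\|$ can be absorbed into the left-hand side, so

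$$\|X\|\lesssim X_0/m(0)+\|x-\omega\|+\|\rho_s\|.\tag{23}$$

**Step 4: proof of (a) and (b).** Take $m(t)=e^{-\alpha t}$. Theorem 1 for the slow loop gives $\|x-\omega\|+\|\rho_s\|\lesssim X_0+\|\omega\|$. By (22) and (23),

$$\|X\|\lesssim X_0+(\epsilon+\mu+\kappa)\|X\|.$$

For small $\kappa$ and $\epsilon^*$, this gives $\|X\|\lesssim X_0$ uniformly in $t'$, which is (a). A solution can therefore fail to be complete only through an accumulation of transmissions. For $\mu=0$ this is excluded by Lemma 6, which proves (b).

**Step 5: proof of (c).** Let $[0,\bar t)$ be the largest interval within $[0,t_\infty)$ on which

$$c_1|\omega|\le\eta\rho_s/2.\tag{24}$$

We have $\bar t>0$ because $\omega(0)=0$. The function $\omega$ is continuous, and every scale used at a transmission instant is at least half the preceding value of $\rho_s$. So the slow rounds satisfy the inequality that defines quietness at all times before $\bar t$.

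Fix $t'<\bar t$. Replacing the slow disturbance by zero from $t'$ on makes all slow rounds quiet and does not change the solution on $[0,t')$. Hence (P2) and (15) apply on $[0,t')$.

By (P2), halvings of $\rho_s$ are at least $\tau_0$ apart, so $m=\rho_s$ is a weight. For this weight $\|\rho_s\|=1$ and $X_0/m(0)\le R$, and (15) gives $\|x-\omega\|\lesssim R$. By (23) and (22),

$$X\lesssim R\rho_s,\qquad|\omega|\lesssim\big((\epsilon+\mu)R+\kappa\big)\rho_s\qquad\text{on }[0,\bar t).\tag{25}$$

Fix $\kappa$ and $\epsilon^*$ so small that the second bound gives $c_1|\omega|\le\eta\rho_s/8$ whenever $(\epsilon+\mu)R\le\epsilon^*$. If $\bar t<t_\infty$, then $c_1|\omega(\bar t)|\le\eta\rho_s(\bar t)/4$. Since $\rho_s$ is constant just after $\bar t$, inequality (24) would persist beyond $\bar t$. Hence $\bar t=t_\infty$.

By (25), $|\dot y_s|\lesssim R\rho_s$, while the slow threshold is $\delta\rho_s$. This gives the bound on the slow inter-transmission times.

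In case (U), the floor ensures $\rho_f(t)\ge\kappa\rho_s(t)$ at each fast transmission $t$. Until the next slow transmission, $y_f$ is continuous and $|\dot y_f|\lesssim X/\epsilon\lesssim R\rho_s(t)/\epsilon$. So $y_f$ needs at least a constant times $\kappa\epsilon/R$ to reach its threshold. The two bounds exclude accumulation, and (c) follows after enlarging $c$. □

### Proof of Proposition 2

Write the plant in the normal form

$$y^{(q)}=\sum_{j<q}a_jy^{(j)}+S\vartheta+\beta u,\qquad\dot\vartheta=F\vartheta+F_1y,$$

with $\beta>0$ and $F$ Hurwitz. Put $\epsilon=(\beta k)^{-1/q}$ and $\xi=(y,\epsilon\dot y,\dots,\epsilon^{q-1}y^{(q-1)})$. For $\epsilon\le1$ and in the time $t/\epsilon$, the vector $\xi$ obeys the chain of integrators with input $w$, output $y$ and a disturbance $|d_1|\lesssim\epsilon(|\xi|+|\vartheta|)$.

Choose $\gamma\in(0,\alpha]$ with $F+\gamma I$ Hurwitz. For $t'<t_\infty$, let $\|\phi\|=\sup_{t<t'}e^{\gamma t}|\phi(t)|$. By (9) and the equation for $\vartheta$,

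$$\|\xi\|+\|\rho\|\lesssim|\xi(0)|+\rho_0+\epsilon\big(\|\xi\|+\|\vartheta\|\big),\qquad\|\vartheta\|\lesssim|\vartheta(0)|+\|\xi\|.$$

The constants do not depend on $k$. For all large $k$, these inequalities bound the three norms independently of $t'$, which gives exponential decay. Lemma 6 gives completeness. □
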